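# Lower Bounds for Spectral Low-Rank Approximation in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of computing a rank-$k$ approximation of a sparse $n\times n$ matrix $A$ whose spectral norm error is within a factor $C$ of optimal. Krylov methods have leading cost $\widetilde O(k\cdot\mathrm{nnz}(A))$. For the Frobenius norm, sketching reduces this to $\mathrm{nnz}(A)$, and Woodruff (2014) asked whether the same is possible for the spectral norm. We show that for sketching algorithms it is not. An algorithm that takes $n\cdot\mathrm{poly}(k)$ adaptive linear measurements at precision $1/\mathrm{poly}(k)$ must spend $\widetilde\Omega(\mathrm{nnz}(A)\cdot k/C^2)$ operations forming them, even if its output may have rank $n/4$.

For unrestricted algorithms we give a reduction. Any $n^{o(1)}$-approximation in input-sparsity time would multiply a random sparse matrix by $k$ random vectors, to any constant relative accuracy, at essentially the cost of multiplying by one. The main idea is that an accurate estimator of a planted low-rank matrix must leak the product of the noise with the planted factor, and that the planted instance can be sampled much faster than this product can be computed directly.

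## 1 Introduction

We study the problem of finding, for a sparse $A\in\mathbb R^{n\times n}$, a rank-$k$ matrix $B$ with $\|A-B\|_2\le C\sigma_{k+1}(A)$. This is the first step of spectral algorithms for clustering, topic models and community detection. For $C=1+\epsilon$, the block Krylov method has leading cost $\widetilde O(\mathrm{nnz}(A)k/\sqrt\epsilon)$ [MM15], where $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors. The Frobenius version takes only $O(\mathrm{nnz}(A))+n\cdot\mathrm{poly}(k/\epsilon)$ time [CW13].

The first open question in Woodruff's monograph [Woo14] asks for the latter running time in spectral norm. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou [BBK+21] meet this obstacle when learning a latent simplex, and avoid it through an assumption on the singular values.

Lower bounds on the number of matrix-vector products do not settle the question, because a sparse sketch performs $\mathrm{poly}(k)$ such products in $\mathrm{nnz}(A)$ time. We therefore begin with a model that charges for operations.

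**Definition 1.1 (Adaptive Sketching Model).** The algorithm is told the support of $A$, whose nonzero entries are scaled to have mean square $\Theta(1)$. It accesses their values as follows.

1. **Linear Measurements.** It chooses a matrix $W$ supported on the support of $A$ and receives $\langle W,A\rangle+\eta\|W\|_F\,\xi$, with $\xi$ a fresh standard Gaussian. We call $\eta\in[0,1]$ the *precision*.
2. **Cost.** This measurement costs $\mathrm{nnz}(W)$. The total cost is at most $T$.
3. **Sketch Size.** It takes at most $q$ measurements.
4. **Adaptivity.** Each measurement may depend on all earlier answers. All other computation is free.

The model includes sparse embeddings, sampling of rows, columns and entries, Krylov iterations, and adaptive combinations of these. Input-sparsity time corresponds to $T=\widetilde O(\mathrm{nnz}(A))$ and $q=n\cdot\mathrm{poly}(k)$, which suffices for the Frobenius norm (Section 2.1). Our main lower bound is the following.

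**Theorem 1.2 (Sketching Requires $\mathrm{nnz}(A)\cdot k$ Operations).** There is an absolute constant $c$ for which the following holds. Let $C\ge1$. Suppose that an algorithm in the model of Definition 1.1 outputs, with probability at least $2/3$, an orthogonal projection $\Pi$ of rank at most $n/4$ with $\|A-\Pi A\|_2\le C\sigma_{k+1}(A)$.

1. **Finite precision.** Let $k\ge cC^2\log^2n$, $k^7\le s\le\sqrt n$ and $m=ns$. If the algorithm works on matrices with $\Theta(m)$ nonzeros and $q\le\eta^2m/k^6$, then
$$T=\Omega\!\left(\frac{mk}{C^2\log^2n}\right).$$
2. **Exact arithmetic.** Let $\eta=0$, $k\ge cC^2$, $q\ge n$, and let $n$ be a multiple of $2^k$. If the algorithm works on dense matrices, then
$$T=\Omega\!\left(\frac{n^2k}{C^2\log(2q/n)}\right).$$

For any fixed $a$, part 1 applies to $q=nk^a$ and $\eta=k^{-a}$, by taking $s=k^{3a+7}$ and $n=s^2$. Thus no approximation factor $k^{1/2-\Omega(1)}$ is attainable at input-sparsity cost. For constant $C$, the cost of Krylov methods is optimal up to logarithmic factors.

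Next we consider algorithms with unrestricted access to $A$. We say that one runs in *almost input-sparsity time* if it takes $(\mathrm{nnz}(A)+n\cdot\mathrm{poly}(k))\,n^{o(1)}$ time.

**Theorem 1.3 (Spectral LRA Implies Sparse Multiplication, informal).** Suppose that an $n^{o(1)}$-approximate spectral low-rank approximation can be computed in almost input-sparsity time. Then so can the product of a random sparse matrix and a random $n\times k$ matrix, to any constant relative error.

**Theorem 1.4 (Spectral LRA Implies Set Intersection, informal).** Suppose that low-degree arithmetic circuits compute such an approximation in almost input-sparsity time. Then a batch of random intersection queries, on $n$ subsets of $[k]$ of size $\sqrt k$ with small pairwise intersections, can be answered exactly in $n^{o(1)}$ time per query plus $n^{1+o(1)}\mathrm{poly}(k)$ time overall.

Section 6 gives the formal statements. Theorem 1.2 is unconditional, but its model excludes nonlinear measurements and the sharing of work used by fast matrix multiplication. Theorem 1.3 allows both. It and Theorem 1.4 are reductions from average-case problems, whose hardness we do not prove. An unconditional answer for all algorithms remains open.

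## 2 Connection to Prior Work

### 2.1 Sketching Algorithms

Let $R$ be a CountSketch matrix with $O(k^2/\epsilon^2)$ columns. The entries of $AR$ are $n\cdot\mathrm{poly}(k/\epsilon)$ measurements of total cost $\mathrm{nnz}(A)$. The top $k$ left singular vectors of $AR$ give a $(1+\epsilon)$-approximation in Frobenius norm [CW13, CEM+15]. At precision $\eta$, the sketch is perturbed by $O(\eta\|A\|_F)$ in Frobenius norm, and the error grows by the same order. Theorem 1.2 therefore separates the two norms within one model.

### 2.2 Learning a Latent Simplex

Bhattacharyya and Kannan [BK20] learn a latent simplex with leading cost $\widetilde O(k\cdot\mathrm{nnz}(A))$. The faster algorithm of [BBK+21] starts from a relative-error spectral approximation. It assumes both a gap after $\sigma_k$ and a bound on $\|A-A_k\|_F^2/\sigma_{k+1}^2$.

Our hard instances can have any prescribed polynomial gap in $k$ (Remark 5.6), so a gap alone does not make that step cheap for sketching algorithms. We make no claim about recovering the vertices by other means.

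### 2.3 Earlier Lower Bounds

Matrix-vector lower bounds for principal components and low-rank approximation appear in [SER18, BN23, ZWZ+26]. The closest model to ours is that of Kacham and Woodruff [KW23]. They use a planted Gaussian instance to bound the number of *rounds* of general linear measurements. These results do not charge for the sparsity of a query.

Musco and Woodruff [MW17] reduced sparse-times-dense multiplication to *kernel* low-rank approximation. Theorem 1.3 gives a barrier of the same kind without a kernel.

### 2.4 Sparse Products and Set Intersection

For dense matrices and $k$ a small power of $n$, rectangular matrix multiplication removes the factor $k$ [Cop82]. Alman and Vassilevska Williams [AV26] recently computed selected entries of a thin product in time $n^2/k^{\Omega(1)}$. Our instances may have only $n\cdot\mathrm{poly}(k)$ nonzeros, with $k$ an arbitrarily small power of $n$. In this regime we know of no algorithm attaining the conclusion of Theorem 1.3 or 1.4. Related set intersection problems are studied in [PRT12, KPP16].

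## 3 Preliminaries

We write $x_i$ and $y_j$ for the rows of $X,Y\in\mathbb R^{n\times k}$, viewed as column vectors. A Gaussian matrix has independent $N(0,1)$ entries. Logarithms are natural and $n$ is sufficiently large.

Running times refer to the word RAM. Gaussians are sampled to enough bits that discretization is negligible. Rounding the input of an approximation algorithm is regarded as part of that algorithm.

**Definition 3.1 (Planted Distribution).** Let $\lambda\ge1$, $\lambda^2k^6\le s\le n$, $m=ns$ and $\theta=\lambda/\sqrt s\le k^{-3}$. Independently draw Gaussian $X,Y\in\mathbb R^{n\times k}$, and for each $t\in[m]$ a uniform position $(i_t,j_t)\in[n]^2$ and $g_t\sim N(0,1)$. Set
$$a_t=g_t+\theta\langle x_{i_t},y_{j_t}\rangle,\qquad A=\sum_ta_te_{i_t}e_{j_t}^T,\qquad G=\sum_tg_te_{i_t}e_{j_t}^T .$$
We denote the list of positions by $\omega$. The latent matrix is $P=\mathbb E[A\mid X,Y]=(\theta s/n)XY^T$.

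Note that $\mathbb E\|GY\|_F^2=mk$. We use the following standard facts.

**Fact 3.2 (Random Matrices [Ver12, Tro12]).** With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times k$ Gaussian matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$.

If $M_t$ are independent mean-zero $n\times n$ matrices of norm at most $b$, and both $\sum\mathbb EM_tM_t^T$ and $\sum\mathbb EM_t^TM_t$ have norm at most $v$, then $\Pr[\|\sum M_t\|_2\ge x]\le2n\exp(-x^2/(2v+2bx/3))$.

**Fact 3.3 (Gaussian Polynomials; see [O'D14]).** Let $f$ be a vector-valued polynomial of degree at most $d$ in independent standard Gaussians, and let $x$ consist of $k$ of the variables. Then
$$\sum_l\mathbb E\|\partial_lf\|^2\le d\,\mathbb E\|f\|^2,\qquad \mathbb E\|f\|^4\le9^d(\mathbb E\|f\|^2)^2,\qquad \mathbb E\big[\|x\|^2\|f\|^2\big]\le(2k+4d)\,\mathbb E\|f\|^2 .$$

The third bound follows from the first, using $x_lf=\partial_lf+\partial_l^*f$ and $\mathbb E\|\partial_l^*f\|^2=\mathbb E\|f\|^2+\mathbb E\|\partial_lf\|^2$.

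**Fact 3.4 (Symmetric Statistics [Hoe48, Hoe63]).** Let $f$ be a symmetric function of $r$ i.i.d. variables. Its conditional expectation given $r'$ of them has variance at most $(r'/r)\operatorname{Var}f$. If $|f|\le K$, its average over all $r$-subsets of $N$ i.i.d. variables differs from $\mathbb Ef$ by more than $x$ with probability at most $2\exp(-\lfloor N/r\rfloor x^2/2K^2)$.

## 4 Technical Overview

**Our Techniques.** In the planted distribution, a spectral approximation $B$ gives an estimate $BY/(\theta s)$ of $X$. Its error is within a factor about $C$ of the best possible, even for someone who knows $Y$. With $Y$ known, estimating $X$ amounts to $n$ regression problems, each with about $s$ observations and $k$ unknowns. A Frobenius approximation can afford to compress each of them obliviously to $\mathrm{poly}(k)$ observations. A spectral approximation must retain about a $1/C^2$ fraction of the Fisher information.

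To prove Theorem 1.2 we show that retaining this much information is expensive. If an entry in column $j$ takes part in $r$ measurements, then its influence on the estimate is an $r$-sparse combination of vectors from a small dictionary. Such combinations typically capture only about an $r/k$ fraction of the random vector $y_j$.

For Theorem 1.3, we observe that the estimation error must correlate with the score of the model, which is essentially $GY$. A reduction that chose $X$ can compute this error. The difficulty is that planting $X$ appears to require $m$ inner products of length $k$, which costs as much as the product we want. However, each inner product shifts a Gaussian only slightly. We can sample the shifted Gaussian exactly while almost never evaluating the shift.

> **Algorithm 1: Multiplying via Low-Rank Approximation (one round)**
>
> **Input:** $G=\sum_{t\le m}g_te_{i_t}e_{j_t}^T$ with $m=ns$, a matrix $Y$, and parameters $R,\rho,\lambda$.
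>
> 1. Append $(R-1)m$ uniformly random positions. Draw Gaussian $X,Y''$ and let $Y'=\rho Y+\sqrt{1-\rho^2}\,Y''$.
> 2. Write $\theta=\lambda/\sqrt{Rs}$ and $\mu_t=\theta\langle x_{i_t},y'_{j_t}\rangle$. Using Lemma 6.2, sample $a_t\sim N(\rho g_t+\mu_t,1-\rho^2)$ for $t\le m$, and $a_t\sim N(\mu_t,1)$ for $t>m$.
> 3. Compute a spectral low-rank approximation $B$ of $\sum_ta_te_{i_t}e_{j_t}^T$.
>
> **Output:** $Z=BY'-\theta Rs\,X$.

The output contains other terms chosen by the approximation algorithm. We remove them by symmetrization and by diluting the input with fresh randomness. For Theorem 1.4 we differentiate the algorithm, which transposes this computation and returns one inner product per nonzero entry.

Several ingredients are borrowed. The score identity is the one behind the Cramér–Rao bound and fingerprinting arguments [DSS+15]. The sampler combines the reflection coupling of Gaussians with the squeeze method [Mar77]. Lemma 5.3 is a counting argument in the style of matrix rigidity [Val77]. Lemma 5.5 adapts the parallel-query argument of Pătraşcu and Thorup [PT06].

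## 5 Full Analysis

In this section we prove Theorem 1.2. We first show that a spectral approximation estimates $X$.

**Lemma 5.1 (Approximation Implies Estimation).** There is a constant $c_0$ such that, for $\log n\le u\le k$, the planted distribution satisfies the following with probability at least $1-e^{-100u}$.

1. $\sigma_{k+1}(A)\le\|A-P\|_2\le c_0\sqrt{su}$, and the $k$ nonzero singular values of $P$ lie in $[\theta s/4,4\theta s]$.
2. For every matrix $B$,
$$\|BY-\theta sX\|_F\le2\sqrt{nk}\,\big(\|A-B\|_2+2c_0\sqrt{su}\big).$$

*Proof.* Except with probability $e^{-101u}$, all of the following hold. Every row of $X$ and $Y$ has squared norm $O(k)$. Both $X^TX/n$ and $Y^TY/n$ are within $O(\sqrt{k/n})$ of the identity. Every $|g_t|$ is $O(\sqrt u)$. This gives the claim about $P$, and also $\theta|\langle x_i,y_j\rangle|\le1$ for all $i,j$.

Condition on $X$, $Y$ and the bound on the $|g_t|$. The summands of $A$ remain independent, and their means are unchanged by symmetry. They have norm $O(\sqrt u)$, and the variance parameter is at most $2s$. Fact 3.2 gives $\|A-P\|_2=O(\sqrt{su}+u^{3/2})=O(\sqrt{su})$ except with probability $e^{-101u}$.

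For part 2, write
$$BY-\theta sX=(B-P)Y+\theta sX(Y^TY/n-I).$$
Both $\|X\|_F$ and $\|Y\|_F$ are at most $2\sqrt{nk}$. Since $\lambda^2k\le n$, we have $\theta s\sqrt{k/n}\le\sqrt s$. The bound follows. ∎

We now give the algorithm $\omega$ and $Y$ for free, and allow it to measure the vector $a\in\mathbb R^m$ directly. Let $L\in\mathbb R^{m\times nk}$ have rows $\ell_t=e_{i_t}\otimes y_{j_t}$, so that $a=\theta L\,\mathrm{vec}(X)+g$. Let $S\in\mathbb R^{q\times m}$ contain the measurements actually taken, scaled to unit length, each observed with noise $N(0,\eta^2)$. Define
$$H=(SS^T+\eta^2I)^{+}SL,\qquad \mathcal I(S)=\langle L,S^TH\rangle .$$
Expanding the definition of $H$ gives the equality below, and Cauchy–Schwarz then gives the inequality:
$$\|S^TH\|_F^2+\eta^2\|H\|_F^2=\mathcal I(S)\le\|L\|_F^2. \tag{1}$$

**Lemma 5.2 (Information Is Necessary).** Fix any $\omega$ and $Y$, let $X$ and $g$ be Gaussian, and suppose $\lambda=\theta\sqrt s\ge4\Gamma$. Consider an adaptive algorithm that outputs a projection $\Pi$ of rank at most $n/4$. The probability that both
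$$\theta s\|(I-\Pi)X\|_F\le\Gamma\sqrt{mk}\qquad\text{and}\qquad\mathcal I(S)<\frac{mk}{32\Gamma^2}$$
hold is $e^{-\Omega(nk)}$.

*Proof.* Fix the algorithm's coins and condition on the answers one at a time. Each measurement is determined by the earlier answers, so the posterior is the same as if $S$ had been fixed in advance. Hence $\mathrm{vec}(X)$ is conditionally Gaussian, with inverse covariance
$$I+\theta^2L^TS^T(SS^T+\eta^2I)^+SL .$$

The second term is positive semidefinite with trace $\theta^2\mathcal I(S)$. Suppose $\mathcal I(S)<mk/32\Gamma^2$. Then this trace is less than $nk\lambda^2/32\Gamma^2$. So at least half of the eigenvalues of the inverse covariance are at most $1+\lambda^2/16\Gamma^2\le\lambda^2/8\Gamma^2$.

The span of the corresponding eigenvectors meets $\mathrm{range}(I-\Pi)\otimes\mathbb R^k$ in a subspace of dimension at least $nk/4$. On this subspace the posterior covariance is at least $8\Gamma^2/\lambda^2$ times the identity. By Anderson's inequality and the lower tail of the $\chi^2$ distribution, $\|(I-\Pi)X\|_F^2>\Gamma^2nk/\lambda^2$ except with probability $e^{-\Omega(nk)}$. Multiplying by $\theta^2s^2=\lambda^2s$ completes the proof. ∎

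It remains to bound $\mathcal I(S)$ for all sparse $S$ simultaneously. Let $E_i=\{t:i_t=i\}$. We call an array $z=(z_t)_{t\in E_i}$ of vectors in $\mathbb R^k$ *$(p,d)$-simple* if $z_t=\sum_{b\le d}c_{tb}h_b$, where $\|h_b\|\le n^5$, $|c_{tb}|\le1$, and at most $p$ of the coefficients $c_{tb}$ are nonzero in total. We write $\|z\|^2=\sum_t\|z_t\|^2$.

**Lemma 5.3 (Random Vectors Have No Sparse Code).** Let $s\le\sqrt n$ and $k\ge\log n$. With probability $1-o(1)$ over $\omega$ and $Y$, no position is drawn more than five times, every $\|y_j\|^2$ is $O(k)$, and the following holds. For every $i$, all $p,d\le n^5$ and every $(p,d)$-simple array $z$,
$$\sum_{t\in E_i}\langle y_{j_t},z_t\rangle\le O\big(\sqrt{(p+kd+1)\log n}\big)\,\|z\|+1 .$$

*Proof.* Some position is drawn six times with probability at most $n^2(s/n)^6\le1/n$. The bound on $\|y_j\|$ is a Gaussian tail bound. Fix $\omega$ with multiplicities at most five, and fix $i,p,d$.

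Round the coefficients and the entries of the $h_b$ toward zero, to multiples of $n^{-20}$. This changes the $z_t$ by at most $2n^{-10}$ in total, so it changes each side of the inequality by $o(1)$. There are $n^{O(p+kd)}$ rounded arrays. For each of them, the left side is a centered Gaussian of variance at most $5\|z\|^2$. A union bound over the rounded arrays and over $i,p,d$ proves the claim. ∎

**Lemma 5.4 (Sparse Measurements Carry Little Information).** Assume the conclusion of Lemma 5.3. Let $S$ have $1\le q=O(\eta^2m/k^6)$ unit rows and $T'=O(mk)$ nonzero entries. Then $\mathcal I(S)=O((T'+m)\log n)$.

*Proof.* Write $\mathcal I=\mathcal I(S)$. Split row $b$ of $H$ into blocks $h_{b,1},\ldots,h_{b,n}\in\mathbb R^k$, and set $f_t=\sum_bS_{bt}h_{b,i_t}$. By (1) and $\|L\|_F^2=O(mk)$,
$$\mathcal I=\sum_t\langle y_{j_t},f_t\rangle,\qquad\sum_t\|f_t\|^2\le\mathcal I,\qquad\|H\|_F^2=O(mk/\eta^2).$$

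Call $h_{b,i}$ *heavy* if its norm is at least $k/\eta$, and *light* otherwise. There are $O(m/k)$ heavy blocks. Let $r_t$ be the part of $f_t$ contributed by light blocks. Since $\|S\|_F^2=q$,
$$\sum_t\|r_t\|\le\frac k\eta\sum_{b,t}|S_{bt}|\le\frac k\eta\sqrt{qT'}=O(m/k^{3/2}).$$
Thus only $O(m/k)$ indices have $\|r_t\|>k^{-1/2}$. Call these indices *exceptional*. Let $z_t=f_t$ for exceptional $t$, and $z_t=f_t-r_t$ otherwise. Then $\|f_t-z_t\|\le k^{-1/2}$ for every $t$, so
$$\mathcal I\le O(m)+\sum_t\langle y_{j_t},z_t\rangle,\qquad\Big(\sum_t\|z_t\|^2\Big)^{1/2}\le\sqrt{\mathcal I}+\sqrt m .$$

For row $i$, take as a dictionary the heavy blocks $h_{b,i}$ and the vectors $r_t$ for exceptional $t\in E_i$. All of these have norm $O(m)\le n^5$, because $q\ge1$ forces $\eta^2=\Omega(k^6/m)$. Hence $(z_t)_{t\in E_i}$ is $(p_i,d_i)$-simple, where $\sum_ip_i\le T'+m$ and $\sum_id_i=O(m/k)$.

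Apply Lemma 5.3 to each row, and Cauchy–Schwarz across the rows:
$$\mathcal I\le O(m)+O\big(\sqrt{(T'+m)\log n}\big)\big(\sqrt{\mathcal I}+\sqrt m\big).$$
Solving for $\mathcal I$ gives the claim. ∎

With exact measurements, $H$ may be arbitrarily large, and we need a different argument.

**Lemma 5.5 (Exact Measurements).** Let $\eta=0$ and $q\ge n$. Suppose that $\omega$ lists each of the $n^2$ positions once, and that the rows of $Y$ list every vector of $\{\pm1\}^k$ equally often. If $S$ has at most $T$ nonzero entries, then $\mathcal I(S)\le4n^2+4T\log(2q/n)$.

*Proof.* In each row $i$ choose an independent uniform position $t(i)$, and let $v_i$ be the row of $Y$ indexed by its column. The $v_i$ are independent uniform sign vectors. For $Q\subseteq[q]$, let $\Pi_Q$ project onto the span of the rows of $H$ indexed by $Q$, and let $\Pi_{Q,i}$ be its $i$-th diagonal $k\times k$ block. Put
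$$F_Q=\sum_i\|\Pi_Q\ell_{t(i)}\|^2=\sum_iv_i^T\Pi_{Q,i}v_i .$$

Let $Q^*$ be the set of measurements that touch a chosen position. Then $\mathbb E|Q^*|\le T/n$. For each $i$, row $t(i)$ of $S^TH$ lies in the range of $\Pi_{Q^*}$. Cauchy–Schwarz and (1) give
$$\frac{\mathcal I(S)}n=\mathbb E\sum_i\langle\ell_{t(i)},(S^TH)_{t(i)}\rangle\le(\mathbb EF_{Q^*})^{1/2}\Big(\frac{\mathcal I(S)}n\Big)^{1/2}.$$
So $\mathcal I(S)\le n\,\mathbb EF_{Q^*}$.

For $0\preceq M\preceq I$, a uniform sign vector $v$ and a Gaussian vector $w$,
$$\mathbb E\,e^{v^TMv/4}=\mathbb E\,e^{\langle M^{1/2}w,v\rangle/\sqrt2}\le\mathbb E\,e^{w^TMw/4}=\det(I-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}.$$
Therefore $\mathbb E\,e^{F_Q/4}\le e^{|Q|/2}$ for each fixed $Q$, and
$$\mathbb E\sum_Q(n/q)^{|Q|}e^{F_Q/4-|Q|/2}\le(1+n/q)^q\le e^n .$$
Keep only the term $Q=Q^*$ and apply Jensen's inequality. This gives $\mathbb EF_{Q^*}\le4n+4(T/n)\log(2q/n)$. ∎

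*Proof of Theorem 1.2.* For part 1, use the planted distribution with $\Gamma=6c_0C\sqrt{\log n}$ and $\lambda=4\Gamma$. For large $c$ we have $\lambda^2\le k$, so Definition 3.1 applies. We may assume $T\le mk$.

Condition on $\omega$ and $Y$ satisfying Lemma 5.3. A measurement of $A$ is then a measurement of $a$ with at most five times as many nonzero coefficients, and with noise at least $\eta/\sqrt5$ after normalization. Reducing the noise to exactly $\eta/\sqrt5$ only helps the algorithm.

Apply Lemma 5.1 with $u=\log n$ and $B=\Pi A$, and multiply by $I-\Pi$ on the left. With probability at least $2/3-o(1)$ we obtain $\theta s\|(I-\Pi)X\|_F\le\Gamma\sqrt{mk}$. Lemmas 5.2 and 5.4 now give
$$\frac{mk}{32\Gamma^2}\le O((T+m)\log n).$$
For large $c$ the additive term $m$ is absorbed, which proves part 1.

For part 2, take $\omega$ and $Y$ as in Lemma 5.5. Then $s=n$, $m=n^2$, $Y^TY=nI$ and $A=\theta XY^T+G$. Let $\Gamma=6C$ and $\lambda=4\Gamma$. With high probability $\sigma_{k+1}(A)\le\|G\|_2\le3\sqrt n$, so success implies $\theta\|(I-\Pi)XY^T\|_2\le6C\sqrt n$. Multiplying by $Y$ gives $\theta n\|(I-\Pi)X\|_F\le\Gamma\sqrt{mk}$. Lemmas 5.2 and 5.5 finish the proof. ∎

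**Remark 5.6.** The proof of part 1 works for every $\lambda\ge4\Gamma$ with $\lambda^2k^6\le s$. By Lemma 5.1, the instance then has gap $\sigma_k/\sigma_{k+1}=\Omega(\lambda/\sqrt{\log n})$.

## 6 Connection to Sparse Matrix Multiplication

We now prove Theorems 1.3 and 1.4. Both rest on the next two lemmas.

**Lemma 6.1 (The Error Leaks the Product).** In the planted distribution, let $B$ be a function of $\omega$, $a$ and independent coins. Put $Z=BY-\theta sX$. If $\mathbb E\|Z\|_F^2\le\Gamma^2mk$, then
$$\big|\mathbb E\langle Z,GY\rangle-mk\big|\le(\Gamma/\lambda)\,mk .$$

*Proof.* Given $\omega$, $Y$ and $a$, the matrix $X$ has a Gaussian density proportional to
$$\exp\Big(-\tfrac12\|X\|_F^2-\tfrac12\sum_t(a_t-\theta\langle x_{i_t},y_{j_t}\rangle)^2\Big).$$
The gradient of the exponent is $\theta GY-X$, so this matrix has conditional mean zero. Hence
$$\theta\,\mathbb E\langle BY,GY\rangle=\mathbb E\langle BY,X\rangle=\theta mk+\mathbb E\langle Z,X\rangle .$$
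Finally, $\mathbb E\langle X,GY\rangle=0$ and $|\mathbb E\langle Z,X\rangle|\le\Gamma\sqrt{mk}\sqrt{nk}=\theta(\Gamma/\lambda)mk$. ∎

**Lemma 6.2 (Planting in Linear Time).** Let $X,Y$ be independent Gaussian matrices and $\theta\le k^{-3}$. Given positions, numbers $\nu_t$ and variances $v_t\in[1/2,1]$, one can draw independent samples $a_t\sim N(\nu_t+\theta\langle x_{i_t},y_{j_t}\rangle,v_t)$ for $t\le m$ in expected time $O(m+nk)$.

*Proof.* After shifting and scaling, we must sample $N(\mu,1)$, where $|\mu|\le\beta:=2\theta\|x_{i_t}\|\|y_{j_t}\|$. All row norms are computed in advance.

Draw $z\sim N(0,1)$ and a uniform $U\in[0,1]$. Return $z$ if $U\le e^{z\mu-\mu^2/2}$, and return $\mu-z$ otherwise. With $\varphi$ the standard normal density, the output has density
$$\min\{\varphi(x),\varphi(x-\mu)\}+(\varphi(x-\mu)-\varphi(x))_+=\varphi(x-\mu).$$

If $U\le e^{-|z|\beta-\beta^2/2}$, we can return $z$ without computing $\mu$. So $\mu$ is computed with probability $O(\mathbb E\beta)=O(k^{-2})$, at a cost of $O(k)$. ∎

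### 6.1 Arbitrary Algorithms

**Theorem 1.3 (Restated).** Suppose that, on any $n\times n$ matrix $A$ with at most $m$ nonzeros, an algorithm runs in time $\mathcal T(m)$ and outputs the factors of a matrix $B$ of rank $\mathrm{poly}(k)$. Suppose that $\|A-B\|_2\le C\sigma_{k+1}(A)$ with probability at least $2/3$. Let $m=ns$ with $s\le\sqrt n$. Let $G$ be a sum of $m$ standard Gaussian values at independent uniform positions, and let $Y\in\mathbb R^{n\times k}$ be Gaussian.

1. In expected time $\widetilde O(\mathcal T(m)+m+n\cdot\mathrm{poly}(k,C))$ one can compute $Z$ with $\mathbb E\langle Z,GY\rangle\ge mk/3$ and $\mathbb E\|Z\|_F^2=O(C^2\log n)\,mk$.
2. For every $\epsilon\in(0,1)$ there is $R=O(C^2\log n/\epsilon^2)$ such that, in expected time $R^4\cdot\widetilde O(\mathcal T(Rm)+Rm+n\cdot\mathrm{poly}(k))$, one can compute $\widehat Z$ with
$$\mathbb E\|\widehat Z-GY\|_F^2\le\epsilon^2\,\mathbb E\|GY\|_F^2 .$$

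For comparison, evaluating a random $1/C^2$ fraction of the $mk$ scalar products in $GY$ gives the guarantee of part 1. So a polynomial improvement on the trade-off of Theorem 1.2, by any method, would polynomially beat sampling for this product.

*Proof.* If $k<\log n$, or if the parameters chosen below violate Definition 3.1, then direct multiplication fits within the stated time. Assume otherwise.

**Preparing the algorithm.** Run it $O(\log n)$ times, estimate each $\|A-B\|_2$ within a factor $2$ by the power method, and keep the best output. Replace that output by zero if $\|B\|_F>n^2\|A\|_F$. The result is a $2C$-approximation except with probability $n^{-100}$.

We also apply uniformly random signed permutations to the rows and columns of the input, and undo them on the output. The algorithm is then equivariant in distribution under signed permutations.

On the planted distribution, $\mathbb E\|Z\|_F^4=O(n^{20})$, so the failure events contribute negligibly to the second moment. Lemma 5.1 gives $\mathbb E\|Z\|_F^2\le\Gamma^2mk$ for some $\Gamma=O(C\sqrt{\log n})$, which we take to be at least $1$. This $\Gamma$ does not depend on $\lambda$ or $s$.

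**Part 1.** Run Algorithm 1 with $R=1$, $\rho=1/\sqrt2$ and $\lambda=2\Gamma$, but keep $Y'=Y$. The instance has the planted distribution, with noise $g'_t=a_t-\mu_t$ and corresponding matrix $G'$. The vector $g-\rho g'$ is centered and independent of $(\omega,g',X,Y)$. By Lemma 6.1, $\mathbb E\langle Z,GY\rangle=\rho\,\mathbb E\langle Z,G'Y\rangle\ge mk/3$.

**Part 2.** Let $R=\lceil16\Gamma^2/\epsilon^2\rceil$, $\lambda=\sqrt R$ and $\rho=1/\sqrt R$. Let $\widehat Z$ be the average of $Z/\rho^2$ over $R^4$ independent rounds of Algorithm 1 on the same input. Each round has the planted distribution with $Rm$ samples, so $\mathbb E\|Z\|_F^2\le\Gamma^2Rmk$.

Define $F(\omega,g',Y')=\mathbb E[Z\mid\omega,g',Y']$. Since $X$ is Gaussian and the algorithm is equivariant, $F$ has three symmetries.

- Negating all $g'_t$ in row $i$ negates row $i$ of $F$.
- Negating $y'_j$ and all $g'_t$ in column $j$ leaves $F$ unchanged.
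- Replacing $Y'$ by $Y'O$, with $O$ orthogonal, replaces $F$ by $FO$.

For fixed $\omega$, expand $F$ in Hermite polynomials of $(g',Y')$. It is odd in $g'$ and odd in $Y'$. Hence it is the sum of a bilinear part and terms of degree at least four.

Consider the coefficient of $g'_t$ in the bilinear part. By the first symmetry it is supported on row $i_t$. By the second it depends only on $y'_{j_t}$. By the third it is a scalar multiple of that vector. The bilinear part is therefore
$$\sum_{t\le Rm}w_t(\omega)\,g'_t\,e_{i_t}(y'_{j_t})^T .$$
The samples are exchangeable. So Lemma 6.1 gives $|\mathbb Ew_t-1|\le\Gamma/\lambda$, and Parseval's identity gives $\mathbb Ew_t^2\le\Gamma^2$.

The function $w_t$ is invariant under relabeling rows and columns, so its mean given $(i_t,j_t)$ is constant. It is also symmetric in the other positions. For $t\le m$, let $\bar w_t$ be its expectation given the first $m$ positions. Fact 3.4 gives $\operatorname{Var}\bar w_t\le\Gamma^2/R$.

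Conditioning on the input shrinks Hermite components of degree $d$ by a factor of $\rho^d$ or smaller. Thus
$$\rho^{-2}\,\mathbb E[Z\mid\text{input}]=\sum_{t\le m}\bar w_t\,g_t\,e_{i_t}y_{j_t}^T+\Delta,\qquad\mathbb E\|\Delta\|_F^2\le\rho^4\Gamma^2Rmk .$$
Adding the sampling error of the $R^4$ rounds,
$$\frac{(\mathbb E\|\widehat Z-GY\|_F^2)^{1/2}}{\sqrt{mk}}\le\frac\Gamma\lambda+\frac\Gamma{\sqrt R}+\rho^2\Gamma\sqrt R+\frac{\Gamma\sqrt R}{\rho^2R^2}=\frac{4\Gamma}{\sqrt R}\le\epsilon .$$
The running time follows from Lemma 6.2, since $BY'$ is computed from the factors of $B$. ∎

### 6.2 Algebraic Algorithms

**Definition 6.3 (Algebraic Algorithm).** Given the support of $A$, the rank $k$ and a number $\tau\in(0,1)$, an algebraic algorithm builds a random arithmetic circuit. The circuit maps the entries of $A$ to the factors of a matrix $B$. Each gate takes a product of two earlier values, or an affine combination of them with dyadic coefficients.

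The algorithm has *complexity* $D$ if the depth, the formal degree and the bit lengths of the coefficients are at most $D$. It is *$C$-approximate* if $\mathbb E\|A-B\|_2^2\le C^2\tau^2$ whenever $\|A\|_2\le1$ and $\sigma_{k+1}(A)\le\tau$.

This class includes Chebyshev filters applied to random vectors, oblivious sketches and fast bilinear multiplication algorithms.

**Theorem 1.4 (Restated).** Let $C=n^{o(1)}$. Suppose that for every $\tau=n^{-o(1)}$ there is a $C$-approximate algebraic algorithm with complexity $n^{o(1)}$, output rank $\mathrm{poly}(k)n^{o(1)}$ and almost input-sparsity running time.

Let $\mathcal U_1,\ldots,\mathcal U_n,\mathcal V_1,\ldots,\mathcal V_n\subseteq[k]$ be any sets of size at most $\sqrt k$ with all $|\mathcal U_i\cap\mathcal V_j|\le\log n$. Given $N\le n^2$ independent uniform pairs $(i,j)$, one can compute all their intersection sizes, with high probability, in time $(N+n\cdot\mathrm{poly}(k))\,n^{o(1)}$.

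*Proof.* Let $\tau=1/(c_1C\log n)$ for a large constant $c_1$, and let $D$ be the corresponding complexity. Set
$$d=4D+1,\qquad u=d+\log n,\qquad\lambda=c_0\sqrt u/\tau,\qquad s=\lceil\lambda^2k^6\rceil,\qquad m=ns .$$
If $k<u$ or $s>n$, direct evaluation is fast enough. Otherwise we first treat one batch of $m$ queries. We use the queries as the positions of a planted instance, sampled by Lemma 6.2.

**A second moment bound.** Symmetrize the algorithm as in Section 6.1, apply it to $A/(5\theta s)$, and rescale its output. For fixed $\omega$ and a fixed circuit, $Z=BY-\theta sX$ is a polynomial of degree at most $d$ in $(g,X,Y)$.

Let $\mathcal E$ be the event that the conclusions of Lemma 5.1 hold. On $\mathcal E$ the promise of Definition 6.3 holds, and the mean of $\|Z\|_F^2$ over the circuit is $O(C^2u)\,mk$.

Call $\omega$ *bad* if $\Pr[\mathcal E^c\mid\omega]>e^{-50u}$. By Markov's inequality this happens with probability at most $n^{-50}$, so with high probability no batch that we use is bad. In the analysis we may therefore set $B=0$ on bad $\omega$.

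For every other $\omega$ and every circuit, Cauchy–Schwarz and Fact 3.3 give
$$\mathbb E\big[\|Z\|_F^2\mathbf 1_{\mathcal E^c}\big]\le3^de^{-25u}\,\mathbb E\|Z\|_F^2\le\tfrac12\mathbb E\|Z\|_F^2 .$$
Hence $\mathbb E\|Z\|_F^2\le\Gamma^2mk$ with $\Gamma=O(C\sqrt u)$. For large $c_1$ we have $\Gamma/\lambda\le1/(20\log n)$.

**Differentiating the circuit.** For $U,V\in\mathbb R^{n\times k}$, differentiate $\langle U,Z\rangle$ with respect to $Y$ in the direction $V$, and then with respect to $g_t$. The result is the bilinear form
$$\Phi_t(U,V)=\frac{\partial}{\partial a_t}\Big[\langle U,B(a)V\rangle+\sum_{t'}\theta\langle x_{i_{t'}},v_{j_{t'}}\rangle\frac{\partial}{\partial a_{t'}}\langle U,B(a)Y\rangle\Big].$$
Define $\widetilde\Phi_t$ by keeping each term $t'$ independently with probability $1/k$ and multiplying the kept terms by $k$.

The kept inner products take expected time $O(m)$. Forward differentiation gives a circuit for the bracket, and the Baur–Strassen theorem [BS83] then evaluates all $m$ values $\widetilde\Phi_t(U,V)$ together. The bounds on depth, degree and coefficients keep all numbers at $n^{o(1)}$ bits. One batch therefore takes time $(m+n\cdot\mathrm{poly}(k))n^{o(1)}$. By enlarging the power of $k$ in $s$ if necessary, we may assume that this is $m\cdot n^{o(1)}$.

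Identify each form with its $nk\times nk$ matrix. Fact 3.3 gives $\sum_t\mathbb E\|\Phi_t\|_F^2\le d^2\,\mathbb E\|Z\|_F^2$, and also
$$\sum_t\mathbb E\|\widetilde\Phi_t-\Phi_t\|_F^2\le k\theta^2\sum_{t,t'}\mathbb E\big[\|x_{i_{t'}}\|^2\|\partial_{g_t}\partial_{g_{t'}}Z\|_F^2\big]\le6k^2\theta^2d^2\,\mathbb E\|Z\|_F^2 .$$
By exchangeability, $\mathbb E\|\widetilde\Phi_t\|_F^2=O(d^2\Gamma^2k)$.

Let $w_t$ be $1/k$ times the trace of the $(i_t,j_t)$ block of $\widetilde\Phi_t$. Gaussian integration by parts and Lemma 6.1 give
$$\mathbb Ew_t=\frac{\mathbb E\langle Z,GY\rangle}{mk}=1\pm\frac1{20\log n}.$$
By symmetrization, both estimates remain valid after conditioning on $(i_t,j_t)$.

**Reading off intersections.** Draw a random signed permutation $O$ of the $k$ coordinates and independent signs $\varepsilon_i,\varepsilon'_j$. Let $U$ and $V$ have rows $\varepsilon_iO\mathbf 1_{\mathcal U_i}$ and $\varepsilon'_jO\mathbf 1_{\mathcal V_j}$. Put $o_t=\varepsilon_{i_t}\varepsilon'_{j_t}\widetilde\Phi_t(U,V)$.

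Averaging over the signs and $O$, the mean of $o_t$ is $w_t|\mathcal U_{i_t}\cap\mathcal V_{j_t}|$. The contributions of distinct $k\times k$ blocks are orthogonal. Within a block $M$, the diagonal and off-diagonal contributions are orthogonal too. The diagonal contributes at most $\log^2n\cdot\|M\|_F^2/k$ to the second moment. The off-diagonal entries contribute at most
$$\frac{2|\mathcal U_i||\mathcal V_j|\,\|M\|_F^2}{k(k-1)}\le\frac{4\|M\|_F^2}k .$$
Thus, given $(i_t,j_t)$, the second moment of $o_t$ is at most some $\nu=O(d^2\Gamma^2\log^2n)=n^{o(1)}$.

Clip $o_t$ to $[-K,K]$ with $K=20\nu$. This changes its mean by at most $1/20$. The mean of the clipped estimate is then within $1/10$ of the correct answer.

**Answering every query.** Pad the list with random queries until it fills a whole number of batches, and at least $c_1K^2\log n$ of them. In each of $c_1K^2\log n$ rounds, partition the list into batches uniformly at random and process each batch.

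Fix a query. Given the whole list, its expected clipped estimate is an average of a bounded symmetric function over all $(m-1)$-subsets of the other queries. By Fact 3.4, this average is within $1/10$ of its mean except with probability $n^{-10}$. By Hoeffding's inequality, the average over the rounds is within a further $1/10$, except with the same probability. Rounding to the nearest integer therefore answers all $N$ queries correctly with high probability. ∎
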